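\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\VaR}{\mathbf{VaR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\MV}{\textsc{Min-VaR}_\alpha}

\title{Trading confidence for cost in risk averse\\ single machine scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with minimizing the value at risk of the total weighted flow time on one machine. The weights are deterministic, and the processing times are given by a list of scenarios with known probabilities. A schedule that is optimal at confidence level $\alpha$ exceeds its value at risk with probability at most $1-\alpha$. We ask how well this value can be approximated if the probability may grow to $(1+\kappa)(1-\alpha)$. For small $\kappa$ and $2\kappa\le\alpha<1$, the best ratio is $\Theta(1/(\kappa\log(1/\kappa)))$ without precedence constraints and $\Theta(1/\kappa)$ with them. The first ratio is achieved by a randomized algorithm and the second by a deterministic one. The lower bounds are NP-hardness results for data written in binary. Under the Bansal--Khot variant of the unique games conjecture, the threshold with precedence constraints is exactly $2(1+1/\kappa)$.
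\end{abstract}

\section{Introduction}

A schedule must often be fixed before the processing times are known. A common description of such uncertainty is a finite list of \emph{scenarios}, which allows arbitrary correlations between the jobs. If the scenarios have known probabilities, a risk averse decision maker may look for the smallest budget that some schedule meets with probability at least $\alpha$. This is the \emph{value at risk} (VaR) criterion. Integer programming methods for it in single machine scheduling were developed in~\cite{ABN17}.

The complexity of this model was studied by Kasperski and Zieli\'nski~\cite{KZ17}. For the total weighted flow time with precedence constraints they gave a 2-approximation algorithm for the conditional value at risk, extending a result of~\cite{MNO13} for the maximum cost. For VaR they obtained the ratio 2 when the number of scenarios is constant. For an unbounded number of scenarios they derived a lower bound of $6/5-\epsilon$ from the minmax problem, valid even for unit weights, and conjectured that it can be improved. If the weights are uncertain as well, then already the median cost admits no approximation unless P=NP~\cite{KZ16}. We therefore keep the weights deterministic.

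In all these results the level $\alpha$ must be met exactly. However, someone who accepts a 5\% chance of exceeding the budget will often accept 5.5\%. This leads to the question studied here: \emph{what is the best approximation ratio that can be bought by multiplying the probability of exceeding the budget by $1+\kappa$?} Relaxations of this kind are known for covering problems, where rounding a convex relaxation loses a factor of order $1/\kappa$ in the cost (see~\cite{S11,XA20,GKMV26}). For those problems, an inapproximability result for the unrelaxed level was also given in~\cite{XA20}. We are not aware of an earlier study of this tradeoff for the flow time under scenarios.

We determine the tradeoff up to a constant factor, for small $\kappa$ and $2\kappa\le\alpha<1$. With precedence constraints the order $1/\kappa$ can be achieved, and improving on it is NP-hard. Without them this order is not optimal. A randomized rounding of a semidefinite program gains a factor of order $\log(1/\kappa)$, and a larger gain is NP-hard. It follows that the unrelaxed problem has no constant factor approximation unless P=NP. This confirms the conjecture of~\cite{KZ17} for the weighted flow time. Our reduction uses exponentially large numbers and does not cover unit weights.

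Several ideas are borrowed. The relaxation uses a geometric time grid, as in~\cite{HSSW97}. Gaussian rounding was used to gain a logarithmic factor for two-variable constraint satisfaction over large alphabets in~\cite{KKT16}. The first reduction follows the long code method of~\cite{KKMO07,MOO10}, with an amount of noise similar to that in~\cite{MNT16}. The second combines Russo's formula with Friedgut's theorem, as in~\cite{DS05}. Both start from 2-to-1 games~\cite{DKKMS18,KMS23}, so they need no unproved conjecture.

Section~\ref{sec:prob} defines the problem and lists the results. Section~\ref{sec:gen} contains two general lemmas. The lower bounds are proved in Section~\ref{sec:neg}, and the algorithms are constructed in Section~\ref{sec:pos}.

\section{Problem formulation}\label{sec:prob}

Let $J$ be a set of jobs, possibly with precedence constraints $j\to l$. A schedule $\pi$ is an order of $J$ that respects these constraints, and $C_j(\pi)$ is the completion time of job $j$. The cost $\sum_j w_jC_j(\pi)$ is the sum of $p_lw_j$ over all pairs in which $l$ is not after $j$. It is unchanged if we swap processing times with weights and reverse both the schedule and the precedence constraints. Hence, as in~\cite{MNO13,KZ17}, we may work with the equivalent model in which \emph{the processing times are deterministic and the weights are uncertain}.

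Job $j$ thus has processing time $p_j$, and it has weight $w_j(\xi_k)$ under scenario $\xi_k$, $k\in[K]=\{1,\dots,K\}$. Scenario $\xi_k$ occurs with probability $\Pr[\xi_k]$. All data and parameters are nonnegative rationals written in binary, and $K$ is a part of the input. Let $f(\pi,\xi)=\sum_j w_j(\xi)C_j(\pi)$, and let $\F(\pi)$ be the cost of $\pi$ under a random scenario. For $\alpha\in(0,1)$, the problem $\MV$ asks for a schedule minimizing
\[
\VaR_\alpha[\F(\pi)]=\min\{t:\Pr[\F(\pi)\le t]\ge\alpha\}.
\]
Its optimal value is denoted by $\OPT$. Given $\kappa>0$, we call $\pi$ \emph{$(\rho,\kappa)$-approximate} if
\begin{equation}\label{eq:def}
\Pr[\F(\pi)>\rho\cdot\OPT]\le(1+\kappa)(1-\alpha).
\end{equation}
Throughout the paper we write
\[
\theta=\frac{\kappa}{1+\kappa}.
\]
Condition~(\ref{eq:def}) is void for $\alpha\le\theta$. For $\alpha>\theta$ it says that the value at risk of $\pi$ at level $\alpha-\kappa(1-\alpha)$ is at most $\rho\cdot\OPT$. Table~\ref{tab} collects our results. The constants hidden in the asymptotic notation are absolute.

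\begin{table}[ht]
\centering\small
\caption{Bounds on the ratio $\rho$. The lower bounds in the second row require that $\kappa$ be small and $\alpha\ge2\kappa$. The bound in the third row requires $\alpha>\theta$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ll}
 & $1||\sum w_jC_j$ & $1|prec|\sum w_jC_j$\\ \hline
achievable & $O\big(\frac1{\kappa\log(1/\kappa)}\big)$, randomized (Thm.~\ref{thm:sdp}) & $(2+\epsilon)(1+\frac1\kappa)$ (Thm.~\ref{thm:lp})\\
NP-hard & $\Omega\big(\frac1{\kappa\log(1/\kappa)}\big)$ (Thm.~\ref{thm:hard}) & $\Omega(\frac1\kappa)$ (Thm.~\ref{thm:hardprec})\\
hard under~\cite{BK09} & & $(2-\epsilon)(1+\frac1\kappa)$ (Thm.~\ref{thm:bk})\\ \hline
\end{tabular}
\end{table}

\section{Some general properties}\label{sec:gen}

The first lemma is a standard way of interleaving schedules.

\begin{lem}\label{lem:merge}
Given schedules $\pi_1,\dots,\pi_r$, one can find in polynomial time a schedule $\pi$ with $C_j(\pi)\le r\min_iC_j(\pi_i)$ for all $j\in J$.
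\end{lem}
\begin{proof}
Sort the jobs by $c_j=\min_iC_j(\pi_i)$, breaking ties according to the precedence constraints. The jobs $l$ with $c_l\le c_j$ lie in the union of $r$ prefixes, each of length at most $c_j$.
\end{proof}

The second lemma moves a hardness result to a prescribed level $\alpha$. As in~\cite{KZ17}, this is done with a dummy scenario.

\begin{lem}\label{lem:pad}
Let $A,B>0$, $0<a\le\alpha$ and $1-b>(1+\kappa)(1-a)$. Suppose that it is NP-hard to distinguish the instances in which $\Pr[\F(\pi)\le A]\ge a$ for some $\pi$ from those in which $\Pr[\F(\pi)\le B]\le b$ for all $\pi$. Then finding a $(B/A,\kappa)$-approximate schedule for $\MV$ is NP-hard. The conditions on $a$ and $b$ hold for $a=2\kappa\le\alpha$ and $b=\kappa$.
\end{lem}
\begin{proof}
Multiply all probabilities by $(1-\alpha)/(1-a)$, and give the remaining probability to a scenario with zero weights. In the first case $\OPT\le A$, so a $(B/A,\kappa)$-approximate schedule satisfies $\Pr[\F(\pi)>B]\le(1+\kappa)(1-\alpha)$. In the second case every schedule satisfies $\Pr[\F(\pi)>B]\ge(1-\alpha)(1-b)/(1-a)>(1+\kappa)(1-\alpha)$. Finally, $(1+\kappa)(1-2\kappa)<1-\kappa$.
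\end{proof}

\section{Negative complexity results}\label{sec:neg}

In this section $\alpha$ and $\kappa$ are constants. We first describe a construction that is shared by two reductions.

A \emph{2-to-1 game} consists of a bipartite multigraph $(V,U,E)$, a probability distribution on $E$, and maps $\sigma_e:[2R]\to[R]$, $e\in E$, under which every element of $[R]$ has two preimages. A labeling $\ell$ assigns elements of $[2R]$ to $V$ and elements of $[R]$ to $U$. It satisfies the edge $e=(v,u)$ if $\sigma_e(\ell(v))=\ell(u)$. The \emph{value} of the game is the largest probability with which a labeling satisfies a random edge. By the 2-to-1 Games Theorem~\cite{DKKMS18,KMS23}, for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.

A random $v$ will mean the endpoint in $V$ of a random edge, and $e\sim v$ will mean a random edge $e=(v,u)$ conditioned on $v$. Let $\mu_\beta$ be the distribution of independent bits, each equal to 1 with probability $\beta$. For $x\in\{0,1\}^{2R}$ define $z_e(x)\in\{0,1\}^R$ by
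\[
z_e(x)_l=\max\{x_i:\sigma_e(i)=l\}.
\]
If $x\sim\mu_\gamma$, then $z_e(x)\sim\mu_\delta$, where $\delta=2\gamma-\gamma^2$.

Fix $\beta\in(0,\frac12]$ and $M=1+\lceil2/\beta\rceil$, and let $U=\{1,\dots,|U|\}$. For each $u\in U$ we create a \emph{group} of jobs $(u,y)$, $y\in\{0,1\}^R$, with processing times $M^u\mu_\beta(y)$. We also create a scenario $\xi_{v,x}$ for each $v\in V$ and $x\in\{0,1\}^{2R}$. Each reduction will specify:
\begin{itemize}
\item a distribution of $x$ with $\Pr[x_i=1]\ge4\kappa$ for all $i$; a random scenario is obtained by drawing $v$ and $x$ independently;
\item a rule for drawing a vector $y\ge z_e(x)$, given $e$ and $x$.
\end{itemize}
Under $\xi_{v,x}$, the weight of job $(u,y)$ is $M^{-u}$ times the probability of obtaining $(u,y)$ by drawing $e\sim v$ and then applying the rule. For constant $R$ the instance has polynomial size.

The factors $M^u$ put the groups on different time scales. Given a schedule $\pi$, let $\varphi_u(y)\in(0,1]$ be the $\mu_\beta$-measure of the set of all $y'$ such that $(u,y')$ is not after $(u,y)$. The completion time of $(u,y)$ is at least $M^u\varphi_u(y)$, so
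\begin{equation}\label{eq:low}
f(\pi,\xi_{v,x})\ge\E_{e\sim v}\E_y[\varphi_u(y)].
\end{equation}
If the groups are processed in the order $1,2,\dots$, then the two sides differ by at most $1/(M-1)\le\beta/2$. The definition of $\varphi_u$ also gives
\begin{equation}\label{eq:half}
\E_{y\sim\mu_\beta}[\varphi_u(y)]\ge\tfrac12,\qquad \mu_\beta(\{y:\varphi_u(y)\le\tfrac12\})\le\tfrac12.
\end{equation}

\begin{lem}\label{lem:yes}
If the game has value at least $1-\eta$ and $\eta\le\beta/4$, then there is a schedule $\pi$ with $\Pr[\F(\pi)\le2\beta]\ge2\kappa$. In this schedule $(u,y)$ is before $(u,y')$ whenever $y\ge y'$ and $y\ne y'$.
\end{lem}
\begin{proof}
Let $\ell$ be an optimal labeling. Process the groups in the order $1,2,\dots$. In group $u$, process first the jobs with $y_{\ell(u)}=1$ and then the others, each part by nonincreasing number of ones. By Markov's inequality, with probability at least $1/2$ the vertex $v$ is such that $e\sim v$ is violated with probability at most $2\eta$. Given $v$, we have $x_{\ell(v)}=1$ with probability at least $4\kappa$. If both events occur, then every satisfied edge leads to $y_{\ell(u)}=1$, and hence to $\varphi_u(y)\le\beta$. The cost is then at most $\beta+2\eta+\beta/2\le2\beta$.
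\end{proof}

\subsection{Problems without precedence constraints}

For a bit $x_i$ let $\chi^\gamma(x_i)=(x_i-\gamma)/\sqrt{\gamma(1-\gamma)}$. The products $\chi^\gamma_A(x)=\prod_{i\in A}\chi^\gamma(x_i)$ form an orthonormal basis under $\mu_\gamma$. For $h=\sum_A\hat h(A)\chi^\gamma_A$ we write $\Inf_i(h)=\sum_{A\ni i}\hat h(A)^2$. We need two facts about a multilinear polynomial $P(X)=\sum_Ac_A\prod_{i\in A}X_i$. In both, $g$ is a standard Gaussian vector.
\begin{itemize}
\item \emph{Hypercontractivity} (see~\cite[Chapters 9 and 11]{OD14}). For $q\ge2$ we have $(\E|P(g)|^q)^{2/q}\le\sum_A(q-1)^{|A|}c_A^2$.
\item \emph{Invariance principle}~\cite{MOO10}. Fix $\gamma\in(0,1)$, an integer $D$, a number $\epsilon>0$ and a smooth function $\psi$ with bounded third derivative. There is $\tau>0$, independent of the number of variables, with the following property. If $P$ has degree at most $D$, $\sum_Ac_A^2\le1$, and $\sum_{A\ni i}c_A^2\le\tau$ for all $i$, then $\E_{x\sim\mu_\gamma}[\psi(\sum_Ac_A\chi_A^\gamma(x))]$ and $\E[\psi(P(g))]$ differ by at most $\epsilon$.
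\end{itemize}

\begin{thm}\label{thm:hard}
There are absolute constants $c,\kappa_0>0$ such that, for all $\kappa\in(0,\kappa_0]$ and $\alpha\in[2\kappa,1)$, it is NP-hard to find a $\big(\frac{c}{\kappa\log(1/\kappa)},\kappa\big)$-approximate schedule for $\MV~1||\sum w_jC_j$.
\end{thm}
\begin{proof}
Set $q=\lceil\log_2(3/\kappa)\rceil$, $\gamma=4\kappa$, $\delta=2\gamma-\gamma^2$ and $\beta=256q\gamma$. Choose $\kappa_0$ so that $q\ge2$ and $\beta\le1/2$. In particular, $q\gamma\le1$. We draw $x$ from $\mu_\gamma$. We obtain $y$ from $z_e(x)$ by changing each zero to one independently with probability $(\beta-\delta)/(1-\delta)$. Thus $y\sim\mu_\beta$ when $x$ is random.

We will show that if $\eta$ is small enough in terms of $\kappa$ and the game has value at most $\eta$, then every schedule satisfies
\begin{equation}\label{eq:no}
\Pr[\F(\pi)\le\tfrac14]\le\kappa.
\end{equation}
Lemmas~\ref{lem:pad} and~\ref{lem:yes} then give hardness for the ratio $1/(8\beta)=1/(8192\,q\kappa)$, as required.

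Fix $\pi$. For $e=(v,u)$ let $h_e(x)=\E[\varphi_u(y)\mid e,x]$, and let $H_v=\E_{e\sim v}[h_e]$. By (\ref{eq:low}) and (\ref{eq:half}), we have $f(\pi,\xi_{v,x})\ge H_v(x)$ and $\E_x[H_v]\ge1/2$.

\emph{Step 1: the coefficients of $H_v$ decay quickly.} Write $z=z_e(x)$. Then $\E[\chi^\beta(y_l)\mid z_l]=\lambda\chi^\delta(z_l)$, where $\lambda$ is the correlation of $y_l$ and $z_l$. Since $y_l\ge z_l$,
\[
\lambda^2=\frac{\delta(1-\beta)}{\beta(1-\delta)}\le\frac{2\gamma}{\beta}=\frac1{128q}.
\]
Expanding $\varphi_u$ under $\mu_\beta$, we get
\begin{equation}\label{eq:exp}
h_e(x)=\sum_{S\subseteq[R]}\lambda^{|S|}\hat\varphi_u(S)\chi^\delta_S(z_e(x)).
\end{equation}
If $\sigma_e^{-1}(l)=\{i,i'\}$, then $1-z_l=(1-x_i)(1-x_{i'})$. It follows that
\[
\chi^\delta(z_l)=a_1\big(\chi^\gamma(x_i)+\chi^\gamma(x_{i'})\big)+a_2\chi^\gamma(x_i)\chi^\gamma(x_{i'}),\qquad 2a_1^2+a_2^2=1,\quad a_2^2=\frac{\gamma}{2-\gamma}\le\frac1q.
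\]
So $\chi_S^\delta(z_e(x))$ is a unit combination of the functions $\chi_A^\gamma$ with $\sigma_e(A)=S$. In particular, different sets $S$ contribute to different coefficients of $h_e$. Consider the seminorm given by $\|h\|_*^2=\sum_{A\ne\emptyset}q^{|A|}\hat h(A)^2$. We have $2a_1^2q+a_2^2q^2\le2q$, and the variance of $\varphi_u$ is at most $1/4$. Therefore
\[
\|h_e\|_*^2\le\sum_{S\ne\emptyset}(2q\lambda^2)^{|S|}\hat\varphi_u(S)^2\le\frac1{64}\cdot\frac14.
\]
By convexity, $\|H_v\|_*\le1/16$.

\emph{Step 2: small influences make a low cost unlikely.} Fix a smooth function $\psi$ with values in $[0,1]$, equal to 1 on $(-\infty,-\frac14]$ and to 0 on $[-\frac18,\infty)$. Let $P$ be the multilinear polynomial with the coefficients $\hat H_v(A)$, $1\le|A|\le D$. By Step~1, the part of $H_v$ of degree greater than $D$ has $L^2$ norm at most $q^{-D/2}$. Since $\psi$ is Lipschitz, we can choose $D=D(\kappa)$ so that deleting this part changes $\E_x[\psi(H_v-\E H_v)]$ by at most $\kappa/6$. Let $\tau=\tau(\kappa)$ be given by the invariance principle for $\epsilon=\kappa/6$. If $\max_i\Inf_i(H_v)\le\tau$, then
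\[
\Pr\nolimits_x[H_v\le\tfrac14]\le\E_x[\psi(H_v-\E H_v)]\le\frac\kappa3+\Pr[|P(g)|\ge\tfrac18]\le\frac\kappa3+\Big(\frac{8}{16}\Big)^q\le\frac{2\kappa}3.
\]
The third inequality follows from Markov's inequality, hypercontractivity and Step~1.

\emph{Step 3: the influences are small for most $v$.} Let $I_u(l)=\sum_{S\ni l}\lambda^{2|S|}\hat\varphi_u(S)^2$. Since $|S|\lambda^{2|S|}\le1$, we have $\sum_lI_u(l)\le1$. By convexity and~(\ref{eq:exp}),
\[
\Inf_i(H_v)\le\E_{e\sim v}[\Inf_i(h_e)]\le\E_{e\sim v}[I_u(\sigma_e(i))].
\]
Label each $v$ with an index $i$ maximizing $\Inf_i(H_v)$. Label each $u$ at random, using $l$ with probability at least $I_u(l)$. A random edge is then satisfied with probability at least $\E_v[\max_i\Inf_i(H_v)]$, so this expectation is at most $\eta$. For $\eta\le\kappa\tau/3$, the assumption of Step~2 fails with probability at most $\kappa/3$. This proves~(\ref{eq:no}).
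\end{proof}

A schedule with $\VaR_\alpha[\F(\pi)]\le\rho\cdot\OPT$ is $(\rho,\kappa)$-approximate for every $\kappa$. Taking $\kappa$ small, we obtain:

\begin{cor}
For each fixed $\alpha\in(0,1)$, $\MV~1||\sum w_jC_j$ with uncertain processing times and deterministic weights has no constant factor approximation algorithm, unless P=NP.
\end{cor}

\subsection{Problems with precedence constraints}

The logarithm in Theorem~\ref{thm:hard} is the price of the noise added to $z_e(x)$. We now show that precedence constraints can replace the noise.

For $A\subseteq\{0,1\}^R$, let $I_\delta(A)$ be the expected number of coordinates whose flip changes the membership of $y\sim\mu_\delta$ in $A$. Russo's formula states that $\frac{d}{d\delta}\mu_\delta(A)=I_\delta(A)$ if $A$ is closed upwards. Friedgut's theorem~\cite{F98} states that for all $\delta_0,I,\epsilon>0$ there is $D$ with the following property. If $\delta\in[\delta_0,\frac12]$ and $I_\delta(A)\le I$, then $\mu_\delta(A\triangle B)\le\epsilon$ for some set $B$ that depends on at most $D$ coordinates. Both results can be found in~\cite[Sections 8.4 and 10.3]{OD14}.

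\begin{thm}\label{thm:hardprec}
For all $\kappa\in(0,\frac1{256}]$ and $\alpha\in[2\kappa,1)$, it is NP-hard to find a $(\frac1{256\kappa},\kappa)$-approximate schedule for $\MV~1|prec|\sum w_jC_j$.
\end{thm}
\begin{proof}
Set $\beta=16\kappa$. To draw $x$, choose $\gamma$ uniformly from $[4\kappa,8\kappa]$ and then take $x\sim\mu_\gamma$. The resulting probabilities are rational. The rule for $y$ is $y=z_e(x)$. We add the constraints $(u,y)\to(u,y')$ for all $y\ge y'$, $y\ne y'$. By Lemmas~\ref{lem:pad} and~\ref{lem:yes}, it suffices to show that $\Pr[\F(\pi)\le\frac18]\le\kappa$ for every $\pi$, when the game has value at most $\eta$ and $\eta$ is small enough.

Fix $\pi$ and let $A_u=\{y:\varphi_u(y)\le\frac12\}$. The precedence constraints force this set to be closed upwards. Since $\delta=2\gamma-\gamma^2\in[4\kappa,\beta]$, inequality~(\ref{eq:half}) gives $\mu_\delta(A_u)\le1/2$. Define $G_v(x)=\Pr_{e\sim v}[z_e(x)\in A_u]$. For every $v$ and $\gamma$ its mean is at most $1/2$, and~(\ref{eq:low}) gives $f(\pi,\xi_{v,x})\ge(1-G_v(x))/2$. By Chebyshev's inequality,
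\begin{equation}\label{eq:cheb}
\Pr[\F(\pi)\le\tfrac18]\le\Pr[G_v(x)\ge\tfrac34]\le16\,\E_{v,\gamma}\big[\mathrm{Var}_{x\sim\mu_\gamma}G_v(x)\big].
\end{equation}

As $d\delta/d\gamma\ge1$, Russo's formula yields $\E_\gamma[I_\delta(A_u)]\le1/(4\kappa)$. Set $\epsilon=\kappa/128$. For each $u$, we have $I_\delta(A_u)\le1/(4\kappa\epsilon)$ with probability at least $1-\epsilon$. Let $D=D(\kappa)$ be given by Friedgut's theorem for this bound, $\delta_0=4\kappa$ and $\epsilon$. For given $\gamma$, let $B_u$ be closest to $A_u$ under $\mu_\delta$ among the sets depending on at most $D$ coordinates. Let $S_u$ be a nonempty set of at most $D$ coordinates that determines $B_u$. The error $\epsilon_u=\mu_\delta(A_u\triangle B_u)$ satisfies $\E_\gamma[\epsilon_u]\le2\epsilon$.

Fix $\gamma$. The variance of $G_v$ is the expected covariance of the events $z_e(x)\in A_u$ and $z_{e'}(x)\in A_{u'}$, where $e=(v,u)$ and $e'=(v,u')$ are independent edges at $v$. Replacing $A_u,A_{u'}$ with $B_u,B_{u'}$ changes the covariance by at most $\epsilon_u+\epsilon_{u'}$. The new covariance is zero unless $\sigma_e^{-1}(S_u)$ and $\sigma_{e'}^{-1}(S_{u'})$ intersect.

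For random $v,e,e'$ these two sets intersect with probability at most $2D^2\eta$. Indeed, label each $u$ with a uniform element of $S_u$, and each $v$ with a uniform element of $\sigma_{e'}^{-1}(S_{u'})$ for $e'\sim v$. Whenever the sets intersect, $e$ is satisfied with probability at least $1/(2D^2)$. Hence~(\ref{eq:cheb}) is at most $16(4\epsilon+2D^2\eta)$, which is at most $\kappa$ for $\eta\le\kappa/(64D^2)$.
\end{proof}

The exact constant can be found under the hypothesis of Bansal and Khot~\cite{BK09}, which is the unique games conjecture with an additional expansion requirement. We use only the following consequence of it (\cite[Section~7.2]{BK09}, as stated in~\cite[Theorem~4]{BN15}). For every $\delta>0$ and every positive integer $Q$, it is NP-hard to distinguish two cases for a bipartite graph $(V,U,E)$ with $|V|=|U|=N$:
\begin{itemize}
\item[(i)] there are partitions $V_1,\dots,V_Q$ of $V$ and $U_1,\dots,U_Q$ of $U$ into parts of size at least $(1-\delta)N/Q$, such that all neighbors of $U_i$ lie in $V_{\le i}=V_1\cup\dots\cup V_i$;
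\item[(ii)] any subsets of $V$ and of $U$, each with at least $\delta N$ elements, are joined by an edge.
\end{itemize}

\begin{thm}\label{thm:bk}
Assume the Bansal--Khot hypothesis. For all $\kappa>0$, $\epsilon\in(0,1)$ and $\alpha\in(\theta,1)$, it is NP-hard to find a $((2-\epsilon)(1+1/\kappa),\kappa)$-approximate schedule for $\MV~1|prec|\sum w_jC_j$.
\end{thm}
\begin{proof}
Fix $a\in(\theta,\alpha]$, so that $(1+\kappa)(1-a)<1$. Take $\delta\le1-a$ with $1-\delta>(1+\kappa)(1-a)$. Create jobs $(v,v')\in V^2$ of length $1/N^2$ and jobs $(u,u')\in U^2$ of length 0. Let $(v,v')\to(u,u')$ if both $(v,u)$ and $(v',u')$ are edges. There are $N$ equally likely scenarios $\xi_u$, $u\in U$. Under $\xi_u$, the jobs $(u,u')$, $u'\in U$, have weight $1/N$, and all other jobs have weight 0.

In case (i), let $h=\lceil aQ/(1-\delta)\rceil\le Q$. Begin with the blocks $V_{\le h}\times V_1,\dots,V_{\le h}\times V_Q$, and insert each job of length 0 as early as possible. Note that $|V_{\le i}|\le(i/Q+\delta)N$. So for $u\in U_1\cup\dots\cup U_h$ and $u'\in U_i$, job $(u,u')$ is completed by time $(h/Q+\delta)(i/Q+\delta)$. Averaging over $u'$, we see that with probability at least $a$ the cost is at most
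\[
A=(h/Q+\delta)\big(1/2+1/(2Q)+2\delta\big).
\]

In case (ii), every set of at least $\delta N$ vertices of $U$ has more than $(1-\delta)N$ neighbors. Fix a schedule and let $t=(1-\delta)^2$. Call $u$ \emph{fast} if at least $\delta N$ jobs $(u,u')$ are completed before time $t$. If $v$ has a fast neighbor, then more than $(1-\delta)N$ jobs $(v,v')$ are completed before $t$. If there were at least $\delta N$ fast vertices, then more than $t$ units of work would be done before time $t$, which is impossible. If $u$ is not fast, then the cost under $\xi_u$ exceeds $B=(1-\delta)^3$. Thus $\Pr[\F(\pi)\le B]\le\delta$.

Lemma~\ref{lem:pad} applies with $b=\delta$. The ratio $B/A$ tends to $2/a$ as $\delta\to0$ and $Q\to\infty$. It remains to choose $a$ close to $\theta$.
\end{proof}

\section{Positive complexity results}\label{sec:pos}

We scale the processing times and weights to integers. A job of length zero, all of whose direct and indirect predecessors have length zero, can be put first and ignored. So we may assume that all completion times are at least 1. Let $P=\sum_jp_j$.

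\subsection{Problems with precedence constraints}

Fix $\epsilon\in(0,1]$. Let $t_i=(1+\epsilon)^i$ for $i=0,\dots,I$, where $I$ is the least index with $t_I\ge P$. For a budget $T$, consider the following linear system in the variables $y_{ji},s_k,m_{jik}\in[0,1]$:
\begin{align}
&\textstyle\sum_jp_jy_{ji}\le t_i,\qquad\sum_jp_jm_{jik}\le t_is_k &&\text{for all }i,k,\label{c:load}\\
&y_{ji}\ge y_{li} &&\text{for all }i\text{ and }j\to l,\label{c:prec}\\
&m_{jik}\le y_{ji},\qquad m_{jik}\le s_k,\qquad m_{jIk}=s_k &&\text{for all }j,i,k,\label{c:prod}\\
&\textstyle\sum_jw_j(\xi_k)\Big(s_k+\sum_{i<I}(t_{i+1}-t_i)(s_k-m_{jik})\Big)\le(1+\epsilon)Ts_k &&\text{for all }k,\label{c:cost}\\
&\textstyle\sum_k\Pr[\xi_k](1-s_k)\le1-\alpha.\label{c:prob}
\end{align}
The system is feasible for $T\ge\OPT$. To see this, take an optimal schedule. Let $y_{ji}$ indicate that $C_j\le t_i$, let $s_k$ indicate that the cost under $\xi_k$ is at most $T$, and put $m_{jik}=y_{ji}s_k$. The large bracket in~(\ref{c:cost}) then equals $s_k$ times $C_j$ rounded up to the grid. By bisection, we can therefore find a feasible solution for some integer $T\le\OPT$.

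\begin{lem}\label{lem:lp}
Given a solution to (\ref{c:load})--(\ref{c:prob}) and $\tau\in(0,1]$, one can find in polynomial time a schedule $\pi$ such that $f(\pi,\xi_k)\le2(1+\epsilon)T/\tau$ for all $k$ with $s_k\ge\tau$.
\end{lem}
\begin{proof}
Let $\psi_j(t)=1$ on $[0,1)$, and $\psi_j(t)=\max\{0,1-y_{ji}/\tau\}$ on $[t_i,t_{i+1})$ for $i<I$. Define $\bar C_j=\int_0^{t_I}\psi_j(t)\,dt$. Sort the jobs by $\bar C_j$. By~(\ref{c:prec}), ties can be broken so that the resulting order $\pi$ is feasible.

Let $S$ consist of $j$ and the jobs before it, so that $C_j(\pi)=\sum_{l\in S}p_l$. By~(\ref{c:load}), $\sum_{l\in S}p_l\psi_l(t)\ge C_j(\pi)-t/\tau$. Integration over $[0,\tau C_j(\pi))$ gives
\[
\tfrac12\tau C_j(\pi)^2\le\sum_{l\in S}p_l\bar C_l\le C_j(\pi)\bar C_j.
\]
Hence $C_j(\pi)\le2\bar C_j/\tau$. If $s_k\ge\tau$, then $\max\{0,1-y_{ji}/\tau\}\le1-m_{jik}/s_k$ by~(\ref{c:prod}). Dividing~(\ref{c:cost}) by $s_k$, we get $\sum_jw_j(\xi_k)\bar C_j\le(1+\epsilon)T$.
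\end{proof}

By~(\ref{c:prob}), the scenarios with $s_k<\theta$ have total probability at most $(1-\alpha)/(1-\theta)=(1+\kappa)(1-\alpha)$. Applying Lemma~\ref{lem:lp} with $\tau=\theta$ and rescaling $\epsilon$, we arrive at the following result:

\begin{thm}\label{thm:lp}
For all $\alpha\in(0,1)$ and $\kappa,\epsilon>0$, a $((2+\epsilon)(1+1/\kappa),\kappa)$-approximate schedule for $\MV~1|prec|\sum w_jC_j$ can be found in time polynomial in the input size and $1/\epsilon$.
\end{thm}

\subsection{Problems without precedence constraints}

Set
\[
L=\ln(1/\theta),\qquad\tau=\theta L/32.
\]
Let $Z$ be a standard normal variable. We assume that $\kappa$ is below an absolute constant, chosen so that
\begin{equation}\label{eq:small}
L\ge32,\qquad\tau L\le1,\qquad\Pr[\sqrt L\le Z\le2\sqrt L]\ge4\tau.
\end{equation}
This is possible because the last probability is of order $\sqrt{\theta/L}$.

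Our goal is the ratio $O(1/\tau)$. Lemma~\ref{lem:lp} achieves it for the scenarios with $s_k\ge\tau$, and we can afford to lose those with $s_k<\theta$. Call $\xi_k$ \emph{intermediate} if $\theta\le s_k<\tau$. It will be enough to serve a fraction $\tau$ of the intermediate scenarios, so the rounding may rely on a rare event.

Take $\epsilon=1$, so that $t_i=2^i$. We add to (\ref{c:load})--(\ref{c:prob}) a symmetric matrix $G$ of variables in $[0,1]$, indexed by the pairs $(j,i)$ and by the indices $k$, with
\[
G_{(j,i),(j,i)}=y_{ji},\qquad G_{k,k}=s_k,\qquad G_{(j,i),k}=m_{jik}.
\]
For $T\ge\OPT$ there is a solution in which $G$ is positive semidefinite, namely the outer product of the 0-1 vector $(y,s)$ with itself. Let $\eta=\min\{\theta,1/P\}$. The least eigenvalue of $G$ is a concave function, so the ellipsoid method maximizes it over our polytope, up to an additive error $\eta$, in polynomial time~\cite{GLS88}. By bisection we find an integer $T\le\OPT$ and a solution whose matrix has least eigenvalue at least $-\eta$. Adding $\eta$ to the diagonal and factoring, we get vectors $a_{ji}$ and $b_k$ with
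\[
|a_{ji}|^2=y_{ji}+\eta,\qquad|b_k|^2=s_k+\eta,\qquad\langle a_{ji},b_k\rangle=m_{jik}.
\]
As is customary, we describe the rounding in real arithmetic. Draw a standard Gaussian vector $g$ and compute
\[
r_{ji}=|a_{ji}|^2+\langle g,a_{ji}\rangle^2,\qquad X_{ji}=\max\{1,\tau/r_{ji}\},\qquad D_j=\min_i2^iX_{ji}^2.
\]
Let $\pi_g$ be the schedule that sorts the jobs by nondecreasing $D_j$.

The idea is that if $g$ has a large component along $b_k$, then $r_{ji}$ is typically at least $\tau$ for the jobs that $\xi_k$ needs by time $2^i$. A job for which this fails is delayed, but only by a constant factor in expectation.

\begin{lem}\label{lem:sdp}
If $\xi_k$ is intermediate, then $f(\pi_g,\xi_k)\le10^5\,T/\tau$ with probability at least $2\tau$.
\end{lem}
\begin{proof}
Let $b=b_k/|b_k|$, and condition on a value $\zeta=\langle g,b\rangle\in[\sqrt L,2\sqrt L]$. By~(\ref{eq:small}), it suffices to prove that the bound holds with conditional probability at least $1/2$. All expectations below are conditional, and $\|Y\|=(\E[Y^2])^{1/2}$. We have
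\[
\langle g,a_{ji}\rangle=\zeta\langle a_{ji},b\rangle+N_{ji},
\]
where $N_{ji}$ is a centered normal variable with variance at most $|a_{ji}|^2$.

\emph{Step 1: the loads remain small.} Let $\Lambda_i=\sum_lp_lr_{li}$. By~(\ref{c:prod}), $\langle a_{li},b\rangle^2=m_{lik}^2/(s_k+\eta)\le m_{lik}$. Since $\|N_{li}^2\|\le\sqrt3\,|a_{li}|^2$, we get
\[
\|r_{li}\|\le|a_{li}|^2+2\zeta^2m_{lik}+2\|N_{li}^2\|\le5|a_{li}|^2+8Lm_{lik}.
\]
Now both inequalities in~(\ref{c:load}), together with $\eta P\le1$ and $Ls_k\le L\tau\le1$, give
\begin{equation}\label{eq:loadb}
\|\Lambda_i\|\le5(2^i+1)+8Ls_k2^i\le18\cdot2^i.
\end{equation}

\emph{Step 2: every job has a good index.} Let $h(j)$ be the least $i$ with $m_{jik}\ge s_k/2$. It exists by~(\ref{c:prod}). The large bracket in~(\ref{c:cost}) is at least $s_k+(2^{h(j)}-1)s_k/2\ge2^{h(j)}s_k/2$. Consequently,
\begin{equation}\label{eq:h}
\sum_jw_j(\xi_k)2^{h(j)}\le4T.
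\end{equation}
Fix $j$, and write $h=h(j)$, $X=X_{jh}$ and $N=N_{jh}$. Since $\eta\le\theta\le s_k$,
\[
\zeta\langle a_{jh},b\rangle\ge\sqrt L\,\frac{s_k/2}{\sqrt{2s_k}}\ge\sqrt{L\theta/8}=2\sqrt\tau.
\]
If $|N|\le\sqrt\tau$, then $r_{jh}\ge\tau$ and $X=1$. Otherwise $\tau/r_{jh}\le N^2/|a_{jh}|^2$. In both cases $X\le\max\{1,N^2/|a_{jh}|^2\}$. As $\E[Z^{12}]=10395$, it follows that
\begin{equation}\label{eq:X}
\|X^3\|\le(1+10395)^{1/2}\le102.
\end{equation}

\emph{Step 3: the completion time of $j$.} If job $l$ is not after $j$ in $\pi_g$, then $D_l\le D_j\le2^hX^2$. So for some $i$ the number $Y=2^{(h-i)/2}X/X_{li}$ is at least 1. We use $1\le Y$ if $i\le h$, and $1\le Y^3$ if $i>h$. Since $X\ge1$, $X_{li}\ge1$ and $1/X_{li}\le r_{li}/\tau$, in both cases
\[
1\le2^{h-i}\,2^{-|h-i|/2}\,X^3\,r_{li}/\tau.
\]
Multiplying by $p_l$ and summing over all $l$ and $i$, we obtain
\[
C_j(\pi_g)\le\frac1\tau\sum_i2^{h-i}\,2^{-|h-i|/2}\,X^3\Lambda_i.
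\]
We have $\sum_i2^{-|h-i|/2}<6$. The Cauchy--Schwarz inequality with (\ref{eq:loadb}) and (\ref{eq:X}) thus yields $\E[C_j(\pi_g)]\le6\cdot18\cdot102\cdot2^h/\tau$. By~(\ref{eq:h}), $\E[f(\pi_g,\xi_k)]\le44064\,T/\tau$, and Markov's inequality completes the proof.
\end{proof}

\begin{thm}\label{thm:sdp}
For all $\alpha\in(0,1)$ and $\kappa\in(0,\frac12]$, an $\big(O(\frac1{\kappa\log(1/\kappa)}),\kappa\big)$-approximate schedule for $\MV~1||\sum w_jC_j$ can be found by a randomized algorithm in expected time polynomial in the input size and $1/\kappa$.
\end{thm}
\begin{proof}
If $\kappa$ exceeds the constant needed for~(\ref{eq:small}), we use Theorem~\ref{thm:lp}. Otherwise, let $Q$ be the total probability of the intermediate scenarios. Let $Q_g\le Q$ be the total probability of those among them for which $f(\pi_g,\xi_k)\le10^5T/\tau$. Lemma~\ref{lem:sdp} gives $\E[Q_g]\ge2\tau Q$, so $Q_g\ge\tau Q$ with probability at least $\tau$. We draw $g$ until this happens, which takes at most $1/\tau$ trials in expectation.

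Using Lemma~\ref{lem:merge}, we merge $\pi_g$ with the schedule from Lemma~\ref{lem:lp}. The resulting schedule $\pi$ satisfies
\begin{align*}
\Pr[\F(\pi)>2\cdot10^5\,T/\tau]&\le\sum_{k:\,s_k<\theta}\Pr[\xi_k]+(1-\tau)Q\\
&\le\sum_k\Pr[\xi_k]\frac{1-s_k}{1-\theta}\le(1+\kappa)(1-\alpha).
\end{align*}
The second inequality holds because $1-\tau\le1-s_k$ for intermediate scenarios, and the third follows from~(\ref{c:prob}). Finally, $T\le\OPT$ and $1/\tau=O(1/(\kappa\log(1/\kappa)))$.
\end{proof}

When the scenarios are equally likely, the lost confidence can be bought back.

\begin{cor}\label{cor:K}
For $K\ge2$ equally likely scenarios and any $\alpha\in(0,1)$, $\MV~1||\sum w_jC_j$ can be approximated within $O(\sqrt{K/\log K})$ in expected polynomial time.
\end{cor}
\begin{proof}
Let $\pi_0$ be a $(\rho,\kappa)$-approximate schedule from Theorem~\ref{thm:sdp}, with $\kappa$ of order $1/\sqrt{K\log K}$. Its $m=\max\{0,\lceil(\alpha-\kappa)K\rceil\}$ cheapest scenarios cost at most $\rho\cdot\OPT$. Let $r=\lceil\alpha K\rceil-m\le\kappa K+1$. At least $r$ of the other scenarios have a deterministic optimum of at most $\OPT$. Solve each of the other scenarios by Smith's rule, and keep the $r$ schedules with the smallest optimal values. Merge them by Lemma~\ref{lem:merge}, and merge the result with $\pi_0$. The final schedule costs at most $2\max\{\rho,r\}\cdot\OPT=O(\sqrt{K/\log K})\cdot\OPT$ under $\lceil\alpha K\rceil$ scenarios.
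\end{proof}

\section{Conclusions and open problems}

We have found the rate at which confidence can be exchanged for cost when the value at risk of the total weighted flow time is minimized. For small $\kappa$ and $2\kappa\le\alpha<1$, and unless NP has randomized polynomial time algorithms, the best ratio is of order $1/\kappa$ with precedence constraints and of order $1/(\kappa\log(1/\kappa))$ without them.

Some questions remain open. The algorithms apply to $1||\sum C_j$ with uncertain processing times, but the proof of Theorem~\ref{thm:hard} needs exponentially large weights. We do not know whether the same lower bound holds for unit weights. The constants in Theorems~\ref{thm:hard} and~\ref{thm:sdp} are far apart, and we have not tried to optimize them. It would also be interesting to know which classes of precedence constraints, for instance chains, still allow the logarithmic gain. Finally, for the unrelaxed problem we know of no lower bound close to the ratio in Corollary~\ref{cor:K}.

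\begin{thebibliography}{99}\small

\bibitem{ABN17} S.~Atakan, K.~B\"ulb\"ul, and N.~Noyan. Minimizing value-at-risk in single-machine scheduling. \emph{Annals of Operations Research}, 248:25--73, 2017.

\bibitem{BK09} N.~Bansal and S.~Khot. Optimal long code test with one free bit. In \emph{FOCS}, pages 453--462, 2009.

\bibitem{BN15} A.~Bazzi and A.~Norouzi-Fard. Towards tight lower bounds for scheduling problems. arXiv:1507.01906, 2015.

\bibitem{DKKMS18} I.~Dinur, S.~Khot, G.~Kindler, D.~Minzer, and M.~Safra. Towards a proof of the 2-to-1 games conjecture? In \emph{STOC}, 2018.

\bibitem{DS05} I.~Dinur and S.~Safra. On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics}, 162:439--485, 2005.

\bibitem{F98} E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18:27--35, 1998.

\bibitem{GKMV26} S.~Gollapudi, K.~Kollias, K.~Munagala, and A.~Vijayaraghavan. Compact conformal subgraphs. arXiv:2602.07530, 2026.

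\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HSSW97} L.~A. Hall, A.~S. Schulz, D.~B. Shmoys, and J.~Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. \emph{Mathematics of Operations Research}, 22:513--544, 1997.

\bibitem{KZ16} A.~Kasperski and P.~Zieli\'nski. Single machine scheduling problems with uncertain parameters and the OWA criterion. \emph{Journal of Scheduling}, 19:177--190, 2016.

\bibitem{KZ17} A.~Kasperski and P.~Zieli\'nski. Risk averse single machine scheduling -- complexity and approximation. arXiv:1712.03371, 2017.

\bibitem{KKMO07} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM Journal on Computing}, 37:319--357, 2007.

\bibitem{KMS23} S.~Khot, D.~Minzer, and M.~Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Annals of Mathematics}, 198:1--92, 2023.

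\bibitem{KKT16} G.~Kindler, A.~Kolla, and L.~Trevisan. Approximation of non-boolean 2CSP. In \emph{SODA}, 2016.

\bibitem{MNT16} P.~Manurangsi, P.~Nakkiran, and L.~Trevisan. Near-optimal UGC-hardness of approximating Max $k$-CSP$_R$. In \emph{APPROX}, 2016.

\bibitem{MNO13} M.~Mastrolilli, N.~Mutsanas, and O.~Svensson. Single machine scheduling with scenarios. \emph{Theoretical Computer Science}, 477:57--66, 2013.

\bibitem{MOO10} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171:295--341, 2010.

\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{S11} C.~Swamy. Algorithms for probabilistically-constrained models of risk-averse stochastic optimization with black-box distributions. arXiv:0805.0389, 2008.

\bibitem{XA20} W.~Xie and S.~Ahmed. Bicriteria approximation of chance-constrained covering problems. \emph{Operations Research}, 68:516--533, 2020.

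\end{thebibliography}
\end{document}
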